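# A Nonsmooth Equation Based Variable Metric Method for Solving KKT Systems of Convex Programs in O(n log(1/ε)) Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a deterministic variable metric method that finds an ε-accurate primal-dual solution of a convex program in $n$ variables in $O(n\log(1/\varepsilon))$ iterations. We assume that a KKT point exists and that a bound on its primal part is known. The problem constants enter only inside the logarithm, and neither a constraint qualification nor strict complementarity is needed. An iteration uses the constraint values and one subgradient. It solves no linear system, and on average it makes at most two rank-one changes to an $n\times n$ positive definite matrix. As a cutting plane method in a Euclidean ball, the method needs, for small ε, the optimal number of oracle calls up to an absolute factor. A restarted version, for which we prove primal guarantees only, keeps this bound and takes $O(n^2\log n)$ arithmetic operations per call on average. The earlier methods known to us with comparable bounds are randomized and rely on fast matrix multiplication. All operation counts refer to exact real arithmetic.

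**Key Words** KKT system, convex programming, variable metric method, cutting plane method, global convergence, complexity

## 1. Introduction

We are concerned with the program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\ge0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,r),\tag{1.1}$$

where $x\in R^n$. Write $z=(x,\lambda,\mu)$ and $l(z)=f(x)-\lambda^Tg(x)-\mu^Th(x)$. Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function [3]. For differentiable data, the KKT points of (1.1) are the solutions of

$$F(z)=\Big(\nabla_xl(z),\ -\big(\phi(g_i(x),\lambda_i)\big)_{i=1}^m,\ -h(x)\Big)=0.\tag{1.2}$$

Li, Yamashita and Fukushima [10] designed a BFGS method for (1.2) with two aims. Its subproblems should be positive definite linear systems, and hence always solvable. Its convergence should not depend on the usual unverified hypothesis

$$c\|p\|^2\le p^TB_kp\le C\|p\|^2\qquad\text{for all }k\text{ and }p\tag{1.3}$$

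on the matrices $B_k$. They proved global convergence, without convexity, under boundedness and nonsingularity assumptions. They also proved superlinear convergence under strict complementarity, but gave no bound on the number of iterations. In closing, they pointed out that their subproblems have dimension $n+m+r$, although only the active constraints should matter.

These aims lead to a quantitative question. Consider methods that, like BFGS, keep one positive definite matrix and modify it by low-rank updates. How few iterations can such a method guarantee if nothing is assumed about degeneracy or conditioning?

Bounds for quasi-Newton methods are known in special settings. Jin and Mokhtari [7] treat BFGS on strongly self-concordant functions. Gondzio and Sobral [5] treat linear programs, with Broyden steps alternating with Newton steps. For general convex programs the benchmark is set by cutting plane methods, which solve the following *localization problem*. The method chooses points $x_0,x_1,\dots$, and an oracle answers $x_k$ with a unit vector $a_k$. This gives the cut

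$$a_k^T(y-x_k)\ge0.\tag{1.4}$$

The task is complete when no ball of radius $\varepsilon$ inside $\{y:\|y\|\le R\}$ satisfies all the cuts.

For $0<\varepsilon\le R/\sqrt n$, put

$$\ell=\log\frac{R}{\sqrt n\,\varepsilon},\qquad L=1+\log\frac{nR}{\varepsilon},\tag{1.5}$$

and let $\omega$ be the exponent of matrix multiplication. The table compares the main bounds, up to constant factors.

| Method | Oracle calls | Other arithmetic | Deterministic | Fast matrix multiplication |
|---|---|---|---|---|
| Ellipsoid [12, 15] | $n^2L$ | $n^4L$ | yes | no |
| Vaidya [16] | $nL$ | $n^4L$, or $n^{\omega+1}L$ | yes | for the second bound |
| Lee, Sidford, Wong [8] | $nL$ | $n^3L^{O(1)}$ | no | yes |
| Jiang, Lee, Song, Wong [6] | $nL$ | $n^3L$ | no | yes |
| Algorithm 1 below | $n(1+\ell)$ | $n^3(1+\ell)^2$ | yes | no |
| Algorithm 2 below | $n(1+\ell)$ | $n^3(1+\ell)\log(2n)$ | yes | no |

The center of gravity method [9] also needs only $O(nL)$ calls, but its iterates are hard to compute. The ellipsoid method has the cost per iteration of BFGS but needs $n$ times too many calls. Vaidya's method removes this factor by using the leverage scores of all retained cuts. The methods of [6, 8] maintain these scores with randomized data structures.

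In this paper we show that rank-one updates alone achieve the optimal number of calls. Algorithm 1 solves the localization problem within $\lceil20n(1+\ell)\rceil$ calls. For $\varepsilon\le R/(2\sqrt n)$, no deterministic method can improve on this by more than an absolute factor. To our knowledge, this is the first deterministic method with $O(nL)$ calls and $n^3L^{O(1)}$ other operations. We also know of no earlier method, deterministic or not, that reaches these bounds with ordinary matrix arithmetic. The operation count of Algorithm 2 is within a factor $\log(2n)$ of that of [6].

Algorithm 1 also produces multipliers. For a convex program (1.1) with locally Lipschitz gradients and a KKT point in a known ball, it yields $\|F(z)\|\le\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations. Its matrices have order $n$, whatever $m$ and $r$ are, and (1.3) is not needed. Unlike [10], we require convexity, and the convergence we prove is linear.

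Several ingredients come from earlier work.

- The update that inserts a cut is a space dilation in the sense of Shor [15]. A related recursion appears in the second-order perceptron [2].
- The inner loop is the step by which the dual method of Goldfarb and Idnani [4] adds a constraint.
- Bounding the number of retained cuts by a determinant is an idea of Atkinson and Vaidya [1]. Their analytic center method needs $O(nL^2)$ calls.
- Recovering solutions from weights on the cuts follows Nemirovski, Onn and Rothblum [11]; see also [14]. Switching between objective and constraint subgradients goes back to Polyak [13].

The new features are the choice of center and the proof. Each iterate minimizes a sum of scaled one-sided squares, which stays bounded on the feasible set, unlike a barrier. A second determinant argument shows that deleting cuts can waste only a fixed fraction of the iterations.

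Section 2 introduces the nonsmooth equation that defines the iterates. Section 3 states the algorithm, and Section 4 proves its global rate. Section 5 treats KKT systems, Section 6 gives the restarted version, and Section 7 discusses limitations. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|y\|_B^2=y^TBy$, and logarithms are natural. Square roots and comparisons count as arithmetic operations.

## 2. The Nonsmooth Equation and Its Properties

Fix a point $x_0$ and a symmetric positive definite matrix $B_0$. We store the $i$-th cut as a positive multiple $v_i$ of $a_i$, and write

$$s_i(y)=v_i^T(y-x_i),\qquad e_i(y)=1-s_i(y).$$

Thus $y$ satisfies the cut exactly when $s_i(y)\ge0$. For a finite index set $A$, define

$$P_A(y)=\|y-x_0\|_{B_0}^2+\sum_{i\in A}\max\{e_i(y),0\}^2,\qquad B(A)=B_0+\sum_{i\in A}v_iv_i^T.$$

A cut contributes at most $1$ to $P_A$ at any point that satisfies it. The minimizer of $P_A$ is the solution of the piecewise linear equation

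$$B_0(x-x_0)-\sum_{i\in A}\max\{e_i(x),0\}\,v_i=0.\tag{2.1}$$

We call the pair $(x,A)$ *reduced* if $x$ solves (2.1) and $e_i(x)\ge0$ for every $i\in A$. Then $x$ also solves the linear system obtained by omitting the maxima, whose matrix is $B(A)$.

**Lemma 2.1** *Let $(x,A)$ be reduced, and put $u_i=e_i(x)$ and $D=P_A(x)$. Then, for every $y\in R^n$,*

$$2\sum_{i\in A}u_is_i(y)=\|y-x_0\|_{B_0}^2-\|y-x\|_{B_0}^2+\sum_{i\in A}(2u_i-u_i^2)-D.\tag{2.2}$$

**Proof** The function

$$y\mapsto\|y-x_0\|_{B_0}^2+\sum_{i\in A}\big(2u_ie_i(y)-u_i^2\big)$$

is quadratic with Hessian $2B_0$. Its value at $x$ is $D$, and its gradient at $x$ vanishes by (2.1). Hence it equals $D+\|y-x\|_{B_0}^2$. Substituting $e_i=1-s_i$ gives (2.2). □

We shall use the formula

$$\det(B\pm vv^T)=(1\pm v^TB^{-1}v)\det B\tag{2.3}$$

and the following comparison.

**Lemma 2.2** *If $0\prec B'\preceq B$, then for every vector $v$,*

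$$v^TB^{-1}v\le v^T(B')^{-1}v\le\frac{\det B}{\det B'}\;v^TB^{-1}v.$$

**Proof** The eigenvalues of $B^{-1/2}B'B^{-1/2}$ lie in $(0,1]$. Each is therefore at least their product, which is $\det B'/\det B$. So $(\det B'/\det B)B\preceq B'\preceq B$, and inverting gives the claim. □

## 3. Algorithm

Given a reduced pair and a new cut, we raise the weight $t$ of the new cut from zero until (2.1) holds again. An old cut is deleted for good when its value $e_i$ falls to zero. The vectors $a_k$ may be arbitrary and may depend on the whole history.

**Algorithm 1**

**Step 0.** Choose $x_0$ and $B_0\succ0$. Set $H_0=B_0^{-1}$, $A_0=\emptyset$ and $k:=0$.

**Step 1.** Obtain the unit vector $a_k$ at $x_k$, and put

$$v_k=\frac{a_k}{2\sqrt{a_k^TH_ka_k}}.\tag{3.1}$$

Set $x:=x_k$, $H:=H_k$, $A:=A_k$ and $t:=0$.

**Step 2.** Compute $p=Hv_k$, $\sigma=v_k^Tp$ and

$$\alpha'=\frac{e_k(x)-t}{1+\sigma},\qquad\alpha''=\min\Big\{\frac{e_i(x)}{v_i^Tp}\;:\;i\in A,\ v_i^Tp>0\Big\},$$

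where $\min\emptyset=\infty$. With $\alpha=\min\{\alpha',\alpha''\}$, set $x:=x+\alpha p$ and $t:=t+\alpha$. If $\alpha'\le\alpha''$, go to Step 4.

**Step 3.** Let $i$ be an index that attained $\alpha''$. Set

$$A:=A\setminus\{i\},\qquad H:=H+\frac{Hv_iv_i^TH}{1-v_i^THv_i},$$

and return to Step 2.

**Step 4.** Put $\sigma_k=\sigma$ and

$$x_{k+1}=x,\qquad A_{k+1}=A\cup\{k\},\qquad H_{k+1}=H-\frac{pp^T}{1+\sigma}.$$

Set $k:=k+1$ and return to Step 1.

We write $B_k=B(A_k)$ and $D_k=P_{A_k}(x_k)$, so that $D_0=0$. The scaling (3.1) means that

$$v_k^TH_kv_k=\tfrac14.\tag{3.2}$$

**Proposition 3.1** *Algorithm 1 is well defined. For every $k$, the pair $(x_k,A_k)$ is reduced and $H_k=B_k^{-1}$. The first $k$ iterations make at most $2k$ rank-one updates and, given $H_0$, take $O(kn(n+k))$ operations.*

**Proof** Suppose that $(x_k,A_k)$ is reduced and $H_k=B_k^{-1}$. We claim that the following relations hold on each entry to Step 2:

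$$H=B(A)^{-1},\qquad B_0(x-x_0)-\sum_{i\in A}e_i(x)v_i=tv_k,\tag{3.3}$$

$$e_i(x)\ge0\ \ (i\in A),\qquad0\le t\le e_k(x).\tag{3.4}$$

They hold on the first entry, where $t=0$ and $e_k(x)=1$.

Moving $x$ by $\alpha p$ adds $\alpha B(A)p=\alpha v_k$ to the left-hand side of the second equation in (3.3), so this equation is preserved. The move decreases $e_i(x)$ by $\alpha v_i^Tp$ and decreases $e_k(x)-t$ by $\alpha(1+\sigma)$. The choice of $\alpha$ therefore preserves (3.4).

Step 3 removes an index with $e_i(x)=0$, which does not affect the second equation in (3.3). Its denominator equals $\det B(A\setminus\{i\})/\det B(A)>0$ by (2.3). The Sherman-Morrison formula shows that the new $H$ is the inverse of the new $B(A)$. This proves the claim.

Each visit to Step 3 removes an index, so Step 4 is reached. At that point $t=e_k(x)\ge0$. Hence $(x_{k+1},A_{k+1})$ is reduced, and $H_{k+1}=B_{k+1}^{-1}$ by the Sherman-Morrison formula.

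Every index is inserted once and deleted at most once. The first $k$ iterations thus contain at most $2k$ passes through Step 2. Each pass, with the update that follows it, costs $O(n^2+|A|n)$ operations, and $|A|\le k$. □

The next proposition expresses a trade-off. An iteration either increases $D_k$ substantially or decreases $\det B_k$ substantially.

**Proposition 3.2** *For every $k$, we have $\sigma_k\ge1/4$ and*

$$D_{k+1}-D_k\ge\frac1{1+\sigma_k},\qquad\frac{\det B_{k+1}}{\det B_k}\le\frac{1+\sigma_k}{4\sigma_k}.\tag{3.5}$$

**Proof** During iteration $k$ the set $A$ only shrinks. By (3.2) and Lemma 2.2, the successive values of $\sigma$ are nondecreasing, from $1/4$ to $\sigma_k$.

Consider the quantities

$$d=e_k(x)-t,\qquad W=\|x-x_0\|_{B_0}^2+\sum_{i\in A}e_i(x)^2+2te_k(x)-t^2.$$

At the start of the iteration, $d=1$ and $W=D_k$. At the end, $d=0$ and $W=D_{k+1}$. Step 3 changes neither quantity.

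By (3.3), the gradient of $W$ with respect to $x$ vanishes along each move in Step 2. The partial derivative with respect to $t$ is $2d$. Along the move, $d$ decreases at rate $1+\sigma$ per unit of $t$. So a move that takes $d$ from $d'$ to $d''$ increases $W$ by

$$\frac{(d')^2-(d'')^2}{1+\sigma}\ge\frac{(d')^2-(d'')^2}{1+\sigma_k}.$$

Summing over the moves proves the first inequality in (3.5).

Let $B'=B(A)$ on entry to Step 4. Then $B'\preceq B_k$ and $\sigma_k=v_k^T(B')^{-1}v_k$. Lemma 2.2 and (3.2) give

$$\det B'\le\frac{\det B_k}{4\sigma_k}.$$

Since $\det B_{k+1}=(1+\sigma_k)\det B'$, the second inequality follows. □

## 4. Global Convergence

The proof compares two estimates. The first says that $D_k$ grows linearly, whatever the oracle answers.

**Lemma 4.1** *For every $k$, we have $D_k\ge2k/3$.*

**Proof** Put $\pi_i=1/(1+\sigma_i)\in(0,4/5]$. By (3.5),

$$D_k\ge\sum_{i<k}\pi_i,\qquad\frac{\det B_{i+1}}{\det B_i}\le\frac1{4(1-\pi_i)}.$$

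Convexity gives $-\log(1-\pi)\le\frac54\pi\log5$ for $0\le\pi\le4/5$. Since $B_k\succeq B_0$, we obtain

$$0\le\log\frac{\det B_k}{\det B_0}\le-k\log4+\frac54\log5\sum_{i<k}\pi_i.$$

Thus $D_k\ge\frac{4\log4}{5\log5}\,k$. The coefficient exceeds $2/3$ because $4^6>5^5$. □

The second estimate applies to any subset of the retained cuts, regardless of which other cuts have been deleted.

**Lemma 4.2** *If $J\subset A_k$, then $\det B(J)\ge(5/4)^{|J|}\det B_0$.*

**Proof** For $i\in J$, let $J_i=\{j\in J:j<i\}$. Deleted indices never return, so every index of $J_i$ was present at the start of iteration $i$. Hence $B(J_i)\preceq B_i$, and (3.2) gives

$$v_i^TB(J_i)^{-1}v_i\ge\tfrac14.$$

Now insert the indices of $J$ in increasing order and apply (2.3). □

We can now prove the main result. It makes no assumption on the unit vectors $a_i$.

**Theorem 4.1** *Run Algorithm 1 with $x_0=0$ and $B_0=(n/R^2)I$. Let $0<\varepsilon\le R/\sqrt n$, define $\ell$ by (1.5), and let*

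$$k\ge20n(1+\ell).$$

*Then the nonnegative weights $w_i=\|v_i\|\,e_i(x_k)$, $i\in A_k$, satisfy*

$$\sum_{i\in A_k}w_i\big(a_i^T(y-x_i)-\varepsilon\big)<0\qquad\text{whenever }\|y\|\le R.\tag{4.1}$$

**Proof** Let $J=\{i\in A_k:\|v_i\|\le1/\varepsilon\}$ and $\theta=|J|/n$. The trace of $B_0^{-1}B(J)$ is at most $n+|J|R^2/(n\varepsilon^2)$. Lemma 4.2 and the arithmetic-geometric mean inequality give

$$(5/4)^\theta\le1+\frac{\theta R^2}{n\varepsilon^2}\le(1+\theta)e^{2\ell}.$$

We have $\log(5/4)>2/9$. The tangent to $\log(1+\theta)$ at $\theta=15$ shows that $\log(1+\theta)\le\theta/16+1.84$. Therefore $\frac{23}{144}\theta\le2\ell+1.84$, which implies $\theta\le13\ell+12$. Consequently,

$$n+|J|\le13n(1+\ell)<2k/3.\tag{4.2}$$

Put $u_i=e_i(x_k)\ge0$. For $i\in J$ we use $2u_i-u_i^2\le1$. For $i\in A_k\setminus J$ we use $2u_i-u_i^2\le2u_i\le2\varepsilon w_i$. Moreover, $u_is_i(y)=w_ia_i^T(y-x_i)$, and $\|y\|_{B_0}^2\le n$ when $\|y\|\le R$. Lemmas 2.1 and 4.1 now yield

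$$2\sum_{i\in A_k}w_ia_i^T(y-x_i)\le n+|J|+2\varepsilon\sum_{i\in A_k}w_i-\frac{2k}3.$$

Together with (4.2), this proves (4.1). □

The algorithm does not use $\varepsilon$. Hence (4.1) holds for every $k\ge20n$ with $\varepsilon=(R/\sqrt n)\,e^{1-k/(20n)}$.

**Corollary 4.1** *Run Algorithm 1 as in Theorem 4.1, and let $0<\varepsilon\le R/\sqrt n$. If a ball of radius $\varepsilon$ inside $\{y:\|y\|\le R\}$ satisfies the first $k$ cuts, then $k<20n(1+\ell)$.*

**Proof** The center $y$ of the ball satisfies $a_i^T(y-x_i)\ge\varepsilon$ for all $i<k$. This is incompatible with (4.1). □

By Proposition 3.1, these iterations cost $O(n^3(1+\ell)^2)$ operations. The matching lower bound on the number of calls is classical [12], and we include its short proof.

**Proposition 4.1** *For every deterministic method and every $k$, there are oracle answers such that some ball of radius $(R/\sqrt n)\,2^{-\lceil k/n\rceil}$ inside $\{y:\|y\|\le R\}$ satisfies the first $k$ cuts.*

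**Proof** The oracle keeps a box, initially $[-R/\sqrt n,R/\sqrt n]^n$, and visits the coordinates cyclically. If the current coordinate of the query does not exceed that of the center of the box, it returns the corresponding coordinate vector and keeps the upper half. Otherwise it returns the negative of that vector and keeps the lower half. The box satisfies all the cuts, and after $k$ calls each side has been halved at most $\lceil k/n\rceil$ times. □

Thus more than $n\lfloor\ell/\log2\rfloor$ calls are necessary. Corollary 4.1 is therefore optimal up to an absolute factor whenever $\varepsilon\le R/(2\sqrt n)$.

## 5. Solution of KKT Systems

We return to (1.1) and allow nonsmooth data.

**Assumption A** (i) On $R^n$, the function $f$ is convex, each $g_i$ is concave, and each $h_j$ is affine.

(ii) There is a KKT point $(x^*,\lambda^*,\mu^*)$ with $\|x^*\|\le R/2$, and $R$ is known. For nonsmooth data, stationarity means that $x^*$ minimizes $l(\cdot,\lambda^*,\mu^*)$.

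List the convex functions $-g_i$, $-h_j$ and $h_j$ as $c_1,\dots,c_q$, so that the constraints read $c(x)\le0$. A vector $\nu\in R^q_+$ determines multipliers $(\lambda,\mu)$ such that $l=f+\nu^Tc$. Namely, $\lambda_i$ is the coefficient of $-g_i$, and $\mu_j$ is the coefficient of $-h_j$ minus that of $h_j$. We write $l(x,\nu)$ accordingly.

Put $\Lambda=1+\|\lambda^*\|_1+\|\mu^*\|_1$. Let $G>0$ bound the norms of the subgradients of $f,c_1,\dots,c_q$ on $\{x:\|x\|\le2R\}$. The method uses neither $\Lambda$ nor $G$.

Given a tolerance $\delta>0$, run Algorithm 1 as in Theorem 4.1 with the following oracle.

(a) If $\|x_k\|>2R$, return $a_k=-x_k/\|x_k\|$.

(b) Otherwise, if $c_j(x_k)>\delta$ for some $j$, choose such an index $j_k$ and a subgradient $d_k\in\partial c_{j_k}(x_k)$. Return $a_k=-d_k/\|d_k\|$.

(c) Otherwise, choose $d_k\in\partial f(x_k)$ and return $a_k=-d_k/\|d_k\|$.

In case (b) we have $d_k\ne0$, because $c_{j_k}(x^*)\le0<c_{j_k}(x_k)$. If $d_k=0$ in case (c), we stop and output $(\bar x,\bar\nu)=(x_k,0)$.

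Otherwise, after $k$ iterations, let $I_b$ and $I_c$ be the sets of indices in $A_k$ of types (b) and (c). For these indices put $\beta_i=w_i/\|d_i\|$, and output

$$\bar x=\frac1S\sum_{i\in I_c}\beta_ix_i,\qquad\bar\nu_j=\frac1S\sum_{i\in I_b,\ j_i=j}\beta_i,\qquad\text{where }S=\sum_{i\in I_c}\beta_i.\tag{5.1}$$

Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$ be the corresponding primal-dual point.

**Theorem 5.1** *Let Assumption A hold. Suppose that the method stops in case (c) or performs*

$$k\ge20n\Big(1+\max\Big\{0,\ \log\frac{2GR}{\sqrt n\,\delta}\Big\}\Big)$$

*iterations. Then the output is well defined and has the following properties.*

*(i) We have $c_j(\bar x)\le\delta$ for all $j$, $\|\bar\nu\|_1\le2\Lambda-1$, and*

$$f(\bar x)\le\min_{\|y\|\le R}l(y,\bar\nu)+\frac\delta2\le f(x^*)+\frac\delta2.$$

*(ii) If $f$ and all $g_i$ have $\Gamma$-Lipschitz gradients on $\{x:\|x\|\le3R\}$, where $\Gamma>0$, then*

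$$\|F(\bar z)\|\le\Lambda\Big(5\sqrt{\Gamma\delta}+\frac{6\delta}R\Big)+\sqrt{6\Lambda\delta}+\delta\sqrt{4m+r}.\tag{5.2}$$

**Proof** Suppose first that the method has not stopped. Apply Theorem 4.1 with $\varepsilon=\min\{R/\sqrt n,\ \delta/(2G)\}$, and let $\|y\|\le R$. We bound the terms of (4.1) from below.

A term of type (a) is nonnegative, since $a_i^T(y-x_i)\ge\|x_i\|-R>\varepsilon$. A term of type (b) or (c) equals

$$\beta_i\big(d_i^T(x_i-y)-\varepsilon\|d_i\|\big),$$

and $\varepsilon\|d_i\|\le\delta/2$. By the subgradient inequality, and because $c_{j_i}(x_i)>\delta$ for $i\in I_b$,

$$\sum_{i\in I_c}\beta_i\Big(f(x_i)-f(y)-\frac\delta2\Big)+\sum_{i\in I_b}\beta_i\Big(\frac\delta2-c_{j_i}(y)\Big)<0.$$

At $y=x^*$ the second sum is nonnegative, so $S>0$. Dividing by $S$ and using convexity gives

$$f(\bar x)+\frac\delta2\|\bar\nu\|_1\le l(y,\bar\nu)+\frac\delta2\qquad\text{whenever }\|y\|\le R.\tag{5.3}$$

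Convexity also gives $c_j(\bar x)\le\delta$ and $\|\bar x\|\le2R$. These relations and (5.3) hold as well if the method stops in case (c), since $\bar x$ then minimizes $f$ and $\bar\nu=0$.

The KKT conditions at $x^*$ imply

$$l(x^*,\bar\nu)\le f(x^*)\le l(\bar x,\lambda^*,\mu^*)\le f(\bar x)+(\Lambda-1)\delta.\tag{5.4}$$

Putting $y=x^*$ in (5.3) now gives $\|\bar\nu\|_1\le2\Lambda-1$. The remaining claims of (i) follow from (5.3) and (5.4).

To prove (ii), write $\psi=l(\cdot,\bar\nu)$. If $\|y\|\le3R$, the point $y'=(4x^*+y)/5$ has norm at most $R$. Convexity, (5.3) and (5.4) give

$$\psi(y)\ge5\psi(y')-4\psi(x^*)\ge f(\bar x)-4\Lambda\delta.\tag{5.5}$$

Also $\psi(\bar x)\le f(\bar x)+2\Lambda\delta$. Hence $\psi(\bar x)-\psi(y)\le6\Lambda\delta$ whenever $\|y\|\le3R$.

The gradient of $\psi$ is $2\Lambda\Gamma$-Lipschitz on this ball. A step of length $\tau\le R$ from $\bar x$ in the direction $-\nabla\psi(\bar x)$ therefore shows that

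$$\tau\|\nabla\psi(\bar x)\|\le6\Lambda\delta+\Lambda\Gamma\tau^2.$$

With $\tau=\min\{R,\sqrt{6\delta/\Gamma}\}$, we obtain

$$\|\nabla_xl(\bar z)\|\le\Lambda\Big(5\sqrt{\Gamma\delta}+\frac{6\delta}R\Big).\tag{5.6}$$

Taking $y=\bar x$ in (5.5) gives $\bar\nu^Tc(\bar x)\ge-4\Lambda\delta$. Hence

$$\sum_j\bar\nu_j\max\{-c_j(\bar x),0\}=\sum_j\bar\nu_j\max\{c_j(\bar x),0\}-\bar\nu^Tc(\bar x)\le6\Lambda\delta.$$

Let $b\ge0$. If $a\ge0$, then $|\phi(a,b)|\le\min\{a,b\}\le\sqrt{ab}$. If $-\delta\le a<0$, then $|\phi(a,b)|\le2\delta$. It follows that

$$\sum_{i=1}^m\phi(g_i(\bar x),\bar\lambda_i)^2+\|h(\bar x)\|^2\le6\Lambda\delta+(4m+r)\delta^2.$$

Together with (5.6), this proves (5.2). □

By (5.2), a residual $\|F(\bar z)\|\le\varepsilon$ is obtained with $\delta$ of order $\varepsilon^2$, and hence in $O(n\log(1/\varepsilon))$ iterations. The solution and its multipliers need not be unique.

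The same weights solve monotone variational inequalities, by the argument of [11].

**Corollary 5.1** *Let $C\subset\{y:\|y\|\le R\}$ be a closed convex set containing a ball of radius $\rho$. Let $T:C\to R^n$ be monotone, with $\|T\|\le G$ on $C$. Run Algorithm 1 as in Theorem 4.1. If $x_k\notin C$, let $a_k$ define a cut that holds on $C$. If $x_k\in C$, let $a_k=-T(x_k)/\|T(x_k)\|$, stopping with an exact solution if $T(x_k)=0$.*

*Suppose that $0<\varepsilon\le\min\{\rho,R/\sqrt n\}$ and $k\ge20n(1+\ell)$. Let $\bar x$ be the average of the points $x_i\in C$, $i\in A_k$, with weights proportional to $w_i/\|T(x_i)\|$. Then*

$$T(y)^T(\bar x-y)\le3GR\varepsilon/\rho\qquad\text{for all }y\in C.$$

**Proof** Given $y\in C$, move it a fraction $\varepsilon/\rho$ of the way to the center of the inner ball, and call the result $y'$. The ball of radius $\varepsilon$ about $y'$ lies in $C$, and $\|y-y'\|\le2R\varepsilon/\rho$.

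At $y'$, the terms of (4.1) with $x_i\notin C$ are nonnegative. So the remaining weights have a positive sum, and the weighted average of $T(x_i)^T(x_i-y')$ is less than $G\varepsilon$. Replacing $y'$ by $y$ adds at most $2GR\varepsilon/\rho$. Finally, $\rho\le R$, and $T(y)^T(x_i-y)\le T(x_i)^T(x_i-y)$ by monotonicity. □

## 6. Restarting

In Algorithm 1 the number of retained cuts, and with it the cost of Step 2, grows with the accuracy. We remove this dependence by periodically replacing the cuts with an ellipsoid. Put

$$N=\lceil40n(10+\log n)\rceil.$$

**Algorithm 2**

**Step 0.** Set $x_0=0$ and $B_0=(n/R^2)I$.

**Step 1.** Perform $N$ iterations of Algorithm 1 from $(x_0,B_0)$.

**Step 2.** Let $J=\{i\in A_N:e_i(x_N)\ge1/8\}$, and put

$$x_0^+=\arg\min_y\Big\{\|y-x_0\|_{B_0}^2+\sum_{i\in J}s_i(y)^2\Big\},\qquad B_0^+=\frac n{5N^2}\,B(J).\tag{6.1}$$

Replace $(x_0,B_0)$ by $(x_0^+,B_0^+)$, discard all cuts, and return to Step 1.

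The inverse of $B(J)$ is obtained from $H_0$ by $|J|$ rank-one updates, and

$$x_0^+=x_0+B(J)^{-1}\sum_{i\in J}v_i\,v_i^T(x_i-x_0).$$

Step 2 thus costs $O(Nn^2)$ operations. Let $E=\{y:\|y-x_0\|_{B_0}^2\le n\}$, and define $E^+$ in the same way from $(x_0^+,B_0^+)$.

**Lemma 6.1** *Suppose that $y\in E$ satisfies the $N$ cuts of a cycle. Then $y\in E^+$, and*

$$\log\det B_0^+\ge\log\det B_0+N/27.$$

**Proof** Put $u_i=e_i(x_N)$. By Lemmas 2.1 and 4.1,

$$0\le2\sum_{i\in A_N}u_is_i(y)\le n+\sum_{i\in A_N}(2u_i-u_i^2)-\frac{2N}3.\tag{6.2}$$

The last sum is at most $N$, and $n\le N/12$. So the right-hand side is at most $N/2$. Since all $u_i$ and $s_i(y)$ are nonnegative, we get $\sum_{i\in J}s_i(y)\le2N$.

The quadratic minimized in (6.1) is therefore at most $n+4N^2\le5N^2$ at $y$. Its minimum is nonnegative, so $\|y-x_0^+\|_{B(J)}^2\le5N^2$. This says that $y\in E^+$.

The last sum in (6.2) is also at most $|J|+N/4$. Hence $|J|\ge5N/12-n\ge N/3$. With $\theta=N/n$, Lemma 4.2 and $\log(5/4)>2/9$ give

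$$\log\frac{\det B_0^+}{\det B_0}\ge n\Big(\frac{2\theta}{27}-\log(5n\theta^2)\Big).$$

Using $\log\theta\le\log200+\theta/200-1$ and $\theta\ge400+40\log n$, we find

$$\log(5n\theta^2)\le\frac\theta{100}+10.21+\log n\le\frac\theta{27}.$$

This completes the proof. □

**Theorem 6.1** *Let $0<\varepsilon\le R/\sqrt n$. If a ball of radius $\varepsilon$ inside $\{y:\|y\|\le R\}$ satisfies the first $k$ cuts received by Algorithm 2, then*

$$k<90n(1+\ell).$$

*For every $k$, the first $k$ iterations take $O(kn^2\log(2n))$ operations and store $O(n^2\log(2n))$ numbers.*

**Proof** If $k<N$, Corollary 4.1 applies directly. Otherwise, applied to the first cycle, it gives $N<20n(1+\ell)$. This implies $\ell>2\log n$, and hence

$$\log(R/\varepsilon)=\ell+\tfrac12\log n\le\tfrac54\ell.$$

Let $K=\lfloor k/N\rfloor$. By Lemma 6.1, the ball lies in the ellipsoid obtained after $K$ cycles. Comparing volumes, the matrix of that ellipsoid has determinant at most $(n/\varepsilon^2)^n$. The initial determinant is $(n/R^2)^n$. So Lemma 6.1 gives

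$$KN/27\le2n\log(R/\varepsilon)\le\tfrac52n\ell.$$

Therefore

$$k<KN+N<67.5\,n\ell+20n(1+\ell)\le90n(1+\ell).$$

The bounds on work and storage follow from Proposition 3.1 and the cost of Step 2, since at most $N$ cuts are held at any time. □

As an application, consider minimizing a convex $G$-Lipschitz function over a set $C$ as in Corollary 5.1, and let $0<\delta\le2GR$. Shrinking $C$ toward a minimizer by the factor $\delta/(2GR)$ shows that the $\delta$-optimal points contain a ball of radius $\rho\delta/(2GR)$. Separating cuts and negative subgradient cuts hold on this ball until a $\delta$-optimal point is queried. Hence the best feasible iterate of Algorithm 2 is $\delta$-optimal after $O(n\log(4GR^2/(\rho\delta)))$ calls.

## 7. Discussion

For convex programs, the aims of [10] can be met together with a global iteration bound that is linear in the dimension and logarithmic in the problem constants and the accuracy. The matrix is always positive definite, has order $n$, and is built only from the cuts that are currently retained.

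The hypothesis (1.3) typically fails for Algorithm 1. If some point of the initial ball satisfies all the cuts, then Lemmas 2.1 and 4.1 give $|A_k|\ge2k/3-n$. Lemma 4.2 then gives $\det B_k\ge(5/4)^{2k/3-n}\det B_0$. The convergence proof relies on this growth.

The results have several limitations. Theorem 4.1 holds for arbitrary oracle answers, but our passage from (4.1) to a solution uses convexity or monotonicity. The updates are not built from gradient differences, and we prove no superlinear rate. In particular, the question in [10] of whether that paper's BFGS method stays superlinear without strict complementarity is not settled here. We have not analyzed rounding errors or carried out numerical tests. Finally, we do not know whether the factor $\log(2n)$ in Theorem 6.1 can be removed. It comes from enclosing the retained cuts in an ellipsoid.

## References

[1] Atkinson, D. S., and Vaidya, P. M., *A cutting plane algorithm for convex programming that uses analytic centers*, Mathematical Programming, Vol. 69, pp. 1-43, 1995.

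[2] Cesa-Bianchi, N., Conconi, A., and Gentile, C., *A second-order perceptron algorithm*, SIAM Journal on Computing, Vol. 34, pp. 640-668, 2005.

[3] Fischer, A., *A special Newton-type optimization method*, Optimization, Vol. 24, pp. 269-284, 1992.

[4] Goldfarb, D., and Idnani, A., *A numerically stable dual method for solving strictly convex quadratic programs*, Mathematical Programming, Vol. 27, pp. 1-33, 1983.

[5] Gondzio, J., and Sobral, F. N. C., *Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming*, arXiv:2208.08771, 2022.

[6] Jiang, H., Lee, Y. T., Song, Z., and Wong, S. C., *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, Proceedings of the 52nd ACM Symposium on Theory of Computing, pp. 944-953, 2020.

[7] Jin, Q., and Mokhtari, A., *Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance*, arXiv:2507.00361, 2025.

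[8] Lee, Y. T., Sidford, A., and Wong, S. C., *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proceedings of the 56th IEEE Symposium on Foundations of Computer Science, pp. 1049-1065, 2015.

[9] Levin, A. Yu., *On an algorithm for the minimization of convex functions*, Soviet Mathematics Doklady, Vol. 6, pp. 286-290, 1965.

[10] Li, D. H., Yamashita, N., and Fukushima, M., *A nonsmooth equation based BFGS method for solving KKT systems in mathematical programming*, Manuscript, Department of Applied Mathematics and Physics, Kyoto University, July 1998.

[11] Nemirovski, A., Onn, S., and Rothblum, U. G., *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research, Vol. 35, pp. 52-78, 2010.

[12] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, 1983.

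[13] Polyak, B. T., *A general method of solving extremum problems*, Soviet Mathematics Doklady, Vol. 8, pp. 593-597, 1967.

[14] Rodomanov, A., and Nesterov, Yu., *Subgradient ellipsoid method for nonsmooth convex problems*, Mathematical Programming, Vol. 199, pp. 305-341, 2023.

[15] Shor, N. Z., *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, 1985.

[16] Vaidya, P. M., *A new algorithm for minimizing convex functions over convex sets*, Mathematical Programming, Vol. 73, pp. 291-341, 1996.
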